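# A short proof of local convergence of the Lagrange–Newton method, with an application to optimal control

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of Alt's theorem on local quadratic convergence of the Lagrange–Newton method in Banach spaces. The hypotheses are his: Lipschitz second derivatives, Lipschitz stability of a linear–quadratic reference problem, and a sufficient optimality condition for the subproblems. Existence of the iterates and their rate follow from one Taylor estimate and one contraction, with an explicit radius at least as large as Alt's. As in his proof, uniqueness of the iterates holds within a ball and uses uniqueness of the Kuhn–Tucker points of the perturbed reference problems. An example shows that the ball cannot be omitted. The hypotheses are verified for coercive control problems with linear dynamics and convex control constraints.

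**Keywords:** Lagrange–Newton method, sequential quadratic programming, radius of convergence.

## 1. Introduction

The Lagrange–Newton method, or sequential quadratic programming, replaces a nonlinear optimization problem by a sequence of quadratic ones. Since Robinson 1974 its convergence has been deduced from the stability of these subproblems. The usual tool is the implicit-function theorem of Robinson 1980, on which Josephy 1979 based Newton's method for generalized equations. Infinite-dimensional programs were treated in this way in Alt 1990, and nonlinear control problems in Alt, Malanowski 1993. Theorem 2.6 of Alt 1994 gives an explicit radius of convergence, in a setting that allows for the two-norm discrepancy of optimal control.

Later treatments, such as Chapter 6 of Dontchev, Rockafellar 2014, or Ferreira, Silva 2016, first need a perturbation theorem for strongly regular maps, and then shrink the neighborhoods it supplies. The finite-dimensional proof in Nurkanović 2026 rests on a sensitivity theorem. The rate alone has a brief proof for iterates that are known to exist and to stay near the solution (see Cibulka, Dontchev, Kruger 2017, Section 6). The work therefore lies in producing the iterates on a prescribed ball.

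Alt, following Robinson, finds the next iterate as a fixed point of $S_Q\circ\ell$. Here $S_Q$ is the solution map of the perturbed reference problem and $\ell$ is the difference of two linearizations. One must show that this composition is defined on some ball, contracts it, and maps it into itself. Each property costs a lemma and a radius.

In the present paper we use the reverse composition $\ell\circ S_Q$. It is defined from the outset on the ball of admissible perturbations, and that same ball is invariant. Since $\ell$ is affine, we need only its slope and its value at one point, and both are read off from one identity. Thus one lemma and one radius replace three of each, and no perturbation theorem is needed.

The ingredients are classical, and only their arrangement is claimed here. The map $\ell$ comes from Robinson and Alt. Iterating on right-hand sides is familiar from the Lipschitz inverse function theorem; related successive approximations appear in Klatte, Kummer 2017. Section 2 proves the theorem, using only the fundamental theorem of calculus and the contraction principle. Section 3 verifies its hypotheses for Alt's control problem by the technique of Hager 1990.

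**Notation:** Primes and variable subscripts denote Fréchet derivatives, $B_X(x,r)$ is a closed ball in $X$, and $\|\cdot\|_{Z\to Y}$ is the operator norm. Products carry the maximum norm. Subscripts on norms are dropped when the space is clear.

## 2. The Lagrange–Newton method

Let $Z,Y$ be Banach spaces, $\Omega\subset Z$ open, and $C\subset Z$, $K\subset Y$ closed and convex. For $f:\Omega\to\mathbb R$ and $g:\Omega\to Y$ consider

$$\text{(P)}\qquad \text{Minimize } f(z)\quad\text{subject to } z\in C,\ g(z)\in K,$$

with Lagrangian $\mathcal L(z,\lambda)=f(z)-\lambda g(z)$. Fix continuously embedded Banach spaces $V\subset Z^*$ and $\Lambda\subset Y^*$, and put $X=V\times Y$, $W=Z\times\Lambda$. The assumptions are numbered as in Alt 1994. From his (A2) we keep only what is used.

**(A1)** Problem (P) has a local solution $\tilde z$.

**(A2)** The maps $f,g$ are twice Fréchet differentiable on $\Omega$. There are $r_1,c_L>0$ such that, for $z_1,z_2\in B_Z(\tilde z,r_1)\subset\Omega$ and $\lambda\in\Lambda$, the following norms are defined and satisfy

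$$\begin{aligned}
\|f''(z_1)-f''(z_2)\|_{Z\to V},\ \ \|g'(z_1)-g'(z_2)\|_{Z\to Y}&\le c_L\|z_1-z_2\|,\\
\|\lambda(g'(z_1)-g'(z_2))\|_V,\ \ \|\lambda(g''(z_1)-g''(z_2))\|_{Z\to V}&\le c_L\|\lambda\|_\Lambda\|z_1-z_2\|,\\
\|\lambda g''(z_1)\|_{Z\to V}&\le c_L\|\lambda\|_\Lambda .
\end{aligned}$$

**(A3)** $0\in\operatorname{int}\big(g(\tilde z)+g'(\tilde z)(C-\tilde z)-K\big)$.

**(A4)** The point $\tilde z$ has a Lagrange multiplier $\tilde\lambda\in\Lambda$.

Assumptions (A1), (A3) and (A4) serve only to supply the point $\tilde w=(\tilde z,\tilde\lambda)$. For $w=(z_w,\lambda_w)\in\Omega\times\Lambda$ set

$$F(z,w)=f'(z_w)(z-z_w)+\tfrac12\mathcal L_{zz}(w)(z-z_w,z-z_w),\qquad G(z,w)=g(z_w)+g'(z_w)(z-z_w).$$

The subproblem at $w$, and the reference problem perturbed by $p=(a,b)\in X$, are

$$\begin{aligned}
(\mathrm{QP})_w\qquad&\text{Minimize } F(z,w)&&\text{subject to } z\in C,\ G(z,w)\in K,\\
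(\mathrm{QS})_p\qquad&\text{Minimize } F(z,\tilde w)-a(z-\tilde z)&&\text{subject to } z\in C,\ G(z,\tilde w)-b\in K.
\end{aligned}$$

The method is the following.

**(LNM)** Given $w_k$, let $w_{k+1}=(z_{k+1},\lambda_{k+1})$ consist of a solution of $(\mathrm{QP})_{w_k}$ and an associated multiplier.

For $\xi=(z,\lambda)\in Z\times Y^*$ put

$$\Phi_w(\xi)=\big(f'(z_w)+\mathcal L_{zz}(w)(z-z_w)-\lambda g'(z_w),\ G(z,w)\big).$$

The Kuhn–Tucker conditions for $\xi$, which say that $z$ is feasible with multiplier $\lambda$, are

$$z\in C,\quad y\in K,\quad v(z'-z)\ge0\ \ \forall z'\in C,\quad \lambda(y'-y)\ge0\ \ \forall y'\in K. \tag{2.1}$$

Here $(v,y)=\Phi_w(\xi)$ for $(\mathrm{QP})_w$, and $(v,y)=\Phi_{\tilde w}(\xi)-p$ for $(\mathrm{QS})_p$. Hence, with the affine map $\ell_w=\Phi_{\tilde w}-\Phi_w$,

$$\xi\text{ is a Kuhn–Tucker point of }(\mathrm{QP})_w\iff\xi\text{ is one of }(\mathrm{QS})_{\ell_w(\xi)}. \tag{2.2}$$

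This is Alt's $\ell(\cdot,w)$, with the sign of its second component corrected. His stability assumption is

**(A5)** There are $\sigma,c_Q>0$ such that for $p\in B_X(0,\sigma)$ Problem $(\mathrm{QS})_p$ has a unique solution and a unique multiplier. They form a pair $S_Q(p)\in W$, the map $S_Q$ is Lipschitz with constant $c_Q$, and $S_Q(0)=\tilde w$.

When Alt identifies Kuhn–Tucker points with fixed points, after his Theorem 2.4, he uses the word "unique" in (A5) in the following sense:

**(U)** For $p\in B_X(0,\sigma)$, the pair $S_Q(p)$ is the only Kuhn–Tucker point of $(\mathrm{QS})_p$ in $W$.

We label this reading separately because it is needed only for the uniqueness of the iterates. Define

$$c_\ell=\frac{c_L}{2}\big(3+\|\tilde\lambda\|_\Lambda\big),\qquad R=\min\left\{r_1,\ \Big(\frac{\sigma}{3c_\ell}\Big)^{1/2},\ \frac1{3c_Qc_\ell}\right\}. \tag{2.3}$$

**LEMMA 2.1** *Suppose (A2) holds and $r=\|w-\tilde w\|_W\le r_1$. Then $\ell_w$ maps $W$ into $X$ with Lipschitz constant $2c_\ell r$, and $\|\ell_w(\tilde w)\|_X\le c_\ell r^2$.*

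PROOF. Put $h=\tilde z-z_w$. The linearization of a $C^1$ map $\psi$ at $\tilde z$ minus its linearization at $z_w$ is

$$E_\psi(z)=\int_0^1\big(\psi'(z_w+th)-\psi'(z_w)\big)h\,dt+\big(\psi'(\tilde z)-\psi'(z_w)\big)(z-\tilde z).$$

With $\varphi=f'-\tilde\lambda g'$, the definition of $\ell_w$ reads

$$\ell_w(\xi)=\Big(E_\varphi(z)+(\lambda_w-\tilde\lambda)g''(z_w)(z-z_w)+(\lambda-\tilde\lambda)\big(g'(z_w)-g'(\tilde z)\big),\ \ E_g(z)\Big).$$

By (A2) the integrand of $E_\varphi$ is continuous in $V$, so the integral may be taken in $V$. Again by (A2), the four affine terms obey these bounds:

| term | norm at $\xi=\tilde w$ | Lipschitz constant in $\xi$ |
|---|---|---|
| $E_\varphi(z)$ | $\frac12(1+\Vert\tilde\lambda\Vert_\Lambda)c_Lr^2$ | $(1+\Vert\tilde\lambda\Vert_\Lambda)c_Lr$ |
| $(\lambda_w-\tilde\lambda)g''(z_w)(z-z_w)$ | $c_Lr^2$ | $c_Lr$ |
| $(\lambda-\tilde\lambda)(g'(z_w)-g'(\tilde z))$ | $0$ | $c_Lr$ |
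| $E_g(z)$ | $\frac12c_Lr^2$ | $c_Lr$ |

The first three rows add up to $c_\ell r^2$ and $2c_\ell r$, and the last row is smaller than these sums. ∎

**THEOREM 2.2** *Suppose (A1)–(A5) hold and $w\in B_W(\tilde w,R)$. Then the equation $\xi=S_Q(\ell_w(\xi))$ has exactly one solution $\mathcal S(w)$. It is a Kuhn–Tucker point of $(\mathrm{QP})_w$, and*

$$\|\mathcal S(w)-\tilde w\|\le3c_Q\|\ell_w(\tilde w)\|\le3c_Qc_\ell\|w-\tilde w\|^2\le\|w-\tilde w\|. \tag{2.4}$$

*Under (U), Problem $(\mathrm{QP})_w$ has no other Kuhn–Tucker point in $B_W(\tilde w,R)$.*

PROOF. Consider $\Theta=\ell_w\circ S_Q$ on $B_X(0,\sigma)$. By Lemma 2.1 and (2.3), it has Lipschitz constant $2c_Qc_\ell R\le\frac23$, and $\|\Theta(0)\|=\|\ell_w(\tilde w)\|\le\sigma/3$. So $\Theta$ is a contraction of $B_X(0,\sigma)$ into itself. Its unique fixed point $\bar p$ satisfies $\|\bar p\|\le\|\Theta(0)\|+\frac23\|\bar p\|$, that is,

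$$\|\bar p\|\le3\|\ell_w(\tilde w)\|. \tag{2.5}$$

The maps $S_Q$ and $\ell_w$ are mutually inverse bijections between the fixed points of $\ell_w\circ S_Q$ and those of $S_Q\circ\ell_w$. Thus $\mathcal S(w)=S_Q(\bar p)$ is the unique solution of the equation. It is a Kuhn–Tucker point by (2.2), and (2.5) gives (2.4).

Any Kuhn–Tucker point $\xi\in B_W(\tilde w,R)$ of $(\mathrm{QP})_w$ has $\|\ell_w(\xi)\|\le c_\ell R^2+2c_\ell R^2\le\sigma$. So (2.2) and (U) give $\xi=S_Q(\ell_w(\xi))$. ∎

Alt's theorem also asserts that the multiplier is unique. His proof, like Theorem 2.2, shows this only within a ball. The next lemma removes that restriction and is used for nothing else. It adapts the familiar argument that a lower semicontinuous monotone map is single-valued (Kenderov 1975).

**LEMMA 2.3** *Suppose (A1)–(A5) hold, $r=\|w-\tilde w\|<R$, and $\mathcal S(w)=(\bar z,\bar\lambda)$. Then $\bar\lambda$ is the only multiplier in $Y^*$ for $\bar z$ in $(\mathrm{QP})_w$.*

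PROOF. Let $\bar\lambda+\nu$ be a multiplier. By (2.5), $\|\bar p\|<\sigma$. For small $b\in Y$ we may therefore write $S_Q(\bar p+(0,b))=(\bar z+d,\bar\lambda+\mu)$, where $\|d\|,\|\mu\|\le c_Q\|b\|$.

Write (2.1) for this point and for $(\bar z,\bar\lambda+\nu)$. Their $z$'s differ by $d$ and their $y$'s by $g'(\tilde z)d-b$. Test each system with the $z$ and $y$ of the other, and add the four inequalities. This gives

$$\nu b\le\nu\big(g'(\tilde z)-g'(z_w)\big)d+\mu b-\mathcal L_{zz}(\tilde w)(d,d)\le c_Lc_Qr\|\nu\|_{Y^*}\|b\|+O(\|b\|^2).$$

Hence $\|\nu\|_{Y^*}\le c_Lc_Qr\|\nu\|_{Y^*}$. Since $c_Lc_Qr\le\frac29$, we get $\nu=0$. ∎

The last assumption turns Kuhn–Tucker points into minimizers.

**(A6)** There is $\rho\in(0,R]$ such that for $w\in B_W(\tilde w,\rho)$ the first component of $\mathcal S(w)$ is a global solution of $(\mathrm{QP})_w$.

**THEOREM 2.4** *Suppose (A1)–(A6) hold, and let $0<\gamma<\rho$. Then $\delta=3c_Qc_\ell\gamma<1$. For every $w_0\in B_W(\tilde w,\gamma)$ the sequence $w_{k+1}=\mathcal S(w_k)$ is well defined and is generated by (LNM): $z_{k+1}$ is a global solution of $(\mathrm{QP})_{w_k}$, and $\lambda_{k+1}$ is its unique multiplier. Moreover,*

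$$\|w_k-\tilde w\|_W\le\gamma\,\delta^{2^k-1}\qquad(k\ge0).$$

*Under (U), no other sequence generated by (LNM) from $w_0$ stays in $B_W(\tilde w,R)$.*

PROOF. We have $\delta<1$ because $\gamma<R$. By (2.4), $\mathcal S$ maps $B_W(\tilde w,\gamma)$ into itself, and the numbers $e_k=3c_Qc_\ell\|w_k-\tilde w\|$ satisfy $e_0\le\delta$ and $e_{k+1}\le e_k^2$. Hence $e_k\le\delta^{2^k}$, which is the estimate. Optimality is (A6). The two uniqueness statements follow from Lemma 2.3 and Theorem 2.2. ∎

REMARK. Alt's Theorem 2.6 is the case $\rho=\min\{r_4,r_5\}$ and $w_0\in B_W(\tilde w,\gamma\delta)$. Here $r_5$ is the radius in his (A6), and

$$r_4=\min\left\{1,\ r_1,\ \Big(\frac{2\sigma}{(10+7\|\tilde\lambda\|_\Lambda)c_L}\Big)^{1/2},\ \frac{2}{3(4+\|\tilde\lambda\|_\Lambda)c_Lc_Q},\ \frac1{3c_Qc_\ell}\right\}.$$

Indeed, $6c_\ell=(9+3\|\tilde\lambda\|_\Lambda)c_L$ shows that $r_4\le R$. His map $\mathcal S$ is defined by the same fixed-point equation as ours, so his (A6) gives ours with this $\rho$.

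With $L=2c_\ell$, the last entry of $R$ is $2/(3c_QL)$. This has the form of the classical Newton radius for equations (Traub, Woźniakowski 1979).

REMARK. Alt's statement speaks of a unique sequence without naming a ball, while his proof works in $B_W(\tilde w,r_4)$. Some such restriction is necessary. Take $Z=Y=K=\mathbb R$, $g=0$, $C=[0,M]$ and

$$f(z)=z-\varepsilon z^3/6+z^4/12,\qquad 0<\varepsilon<1.$$

Then (A1)–(A5) and (U) hold at $\tilde w=(0,0)$ with $r_1=c_Q=1$, $c_L=3$ and $\sigma=\frac12$, whatever $\varepsilon$ and $M>0$ are. For $z_w=s\in[-1,1]$, the cost in $(\mathrm{QP})_w$ is, up to a constant,

$$z\big(\beta(s)-\tfrac12s(\varepsilon-s)z\big),\qquad \beta(s)=1+\varepsilon s^2/2-2s^3/3>0.$$

Let $M$ be the minimum of $2\beta(s)/(s(\varepsilon-s))$ on $(0,\varepsilon)$, attained at $s_0$. Then $0$ solves all these subproblems, so (A6) holds with $\rho=R$. For $s=s_0$ the point $M$ is a second solution. Since $f',f''>0$ on $[1,M]$, the iteration continued from $M$ returns to $[0,1]$ and can then pass to $0$. So two convergent sequences start at $(s_0,0)$, and $s_0<\varepsilon$ is arbitrarily small.

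If the solution in (A6) is the only global solution, as in the next section, then Lemma 2.3 gives uniqueness of the sequence without the ball and without (U).

## 3. Optimal control problems with convex control constraints

Let $A,B$ be essentially bounded matrix functions on $[0,T]$, and let $U\subset\mathbb R^m$ be nonempty, closed and convex. For $z=(u,x)\in Z=L^\infty(0,T;\mathbb R^m)\times W^{1,\infty}(0,T;\mathbb R^n)$ consider

$$\text{(O)}\qquad\text{Minimize }\int_0^Tf^0(u,x)\,dt\quad\text{subject to }\dot x=Ax+Bu,\ \ x(0)=x_0,\ \ u(t)\in U\text{ a.e.}$$

This is (P) with $Y=L^\infty$, $K=\{0\}$ and $g(u,x)=\dot x-Ax-Bu$, the last two constraints defining $C$. The spaces $V=L^\infty\times L^\infty$ and $\Lambda=W^{1,\infty}$ act through the $L^2$ product $(\cdot,\cdot)_2$. Let $\mathcal U$ be the set of $U$-valued $L^2$ functions. Alt's assumptions are:

**(B1)** Problem (O) has a local solution $\tilde z$.

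**(B2)** The function $f^0$ is twice differentiable with locally Lipschitz derivatives. We write $Q(t)=\nabla^2f^0(\tilde z(t))$.

**(B3)** There is $\alpha_1>0$ such that $(\zeta,Q\zeta)_2\ge\alpha_1(\|u\|_2^2+\|y\|_{1,2}^2)$ whenever $\zeta=(u,y)$, $u\in\mathcal U-\mathcal U$, $\dot y=Ay+Bu$ and $y(0)=0$.

**(B4)** There is $\alpha_2>0$ such that $\langle u,Q_{uu}(t)u\rangle\ge\alpha_2|u|^2$ for $u\in U-U$ and almost all $t$.

We first describe the multipliers. Given $h=(h_u,h_x)\in L^2$, let $\lambda$ solve the adjoint equation $-\dot\lambda=A^T\lambda+h_x$, $\lambda(T)=0$. Integration by parts gives

$$(h,\zeta)_2-(\lambda,g(\zeta))_2=(h_u+B^T\lambda,u)_2\qquad\text{for }\zeta=(u,y),\ y(0)=0. \tag{3.1}$$

So if $h$ is the gradient of the cost at a feasible point with control $u$, the first-order optimality condition there is equivalent to

$$\langle h_u(t)+B(t)^T\lambda(t),\,u'-u(t)\rangle\ge0\qquad\text{for all }u'\in U\text{ and almost all }t. \tag{3.2}$$

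In that case $\lambda$ is a multiplier. It is the only one, because the difference of two multipliers annihilates $\{\dot y-Ay: y(0)=0\}=Y$. The same surjectivity gives (A3), and the choice $h=\nabla f^0(\tilde z)$ gives (A4). Since $g$ is linear, (B2) gives (A2) with $r_1=1$.

Below, $c$ denotes constants that depend only on $T$, the dimensions, and the $L^\infty$ norms of $A$, $B$, $Q_{ux}$ and $Q_{xx}$.

**LEMMA 3.1** *Suppose (B1)–(B4) hold. Then (A5) and (U) hold for every $\sigma>0$, with $c_Q=c(1+\alpha_1^{-1})(1+\alpha_2^{-1})$.*

PROOF. In $(\mathrm{QS})_p$ the state equation is $\dot x=Ax+Bu+b$, and the gradient of the cost is $h=\nabla f^0(\tilde z)+Q(z-\tilde z)-a$. After elimination of $x$, the cost is continuous and, by (B3), strongly convex on the closed convex set $\mathcal U\subset L^2$. It therefore has exactly one minimizer, which is also the only point satisfying (3.2). For $p=0$ this point is $\tilde z$.

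Let $\Delta$ denote differences between the quantities belonging to two parameters. Adding the two inequalities (3.2) gives

$$\langle\Delta h_u+B^T\Delta\lambda,\Delta u\rangle\le0\quad\text{a.e.} \tag{3.3}$$

Write $\Delta z=\zeta+(0,\eta)$, with $\zeta=(\Delta u,y)$ as in (B3) and $\|\eta\|_\infty\le c\|\Delta p\|_X$. By (3.1) and (3.3), $(\Delta h,\zeta)_2\le0$. Hence

$$\alpha_1\|\Delta u\|_2^2\le(\zeta,Q\zeta)_2\le\big(\Delta a-Q(0,\eta),\zeta\big)_2\le c\|\Delta p\|_X\|\Delta u\|_2.$$

Gronwall's inequality for the state and adjoint equations now gives

$$\|\Delta x\|_\infty+\|\Delta\lambda\|_\infty\le c(1+\alpha_1^{-1})\|\Delta p\|_X.$$

Next, (3.3) and (B4) give

$$\alpha_2|\Delta u|\le|Q_{ux}\Delta x+B^T\Delta\lambda-\Delta a_u|\quad\text{a.e.}$$

This bounds $\|\Delta u\|_\infty$ as required, and the two differential equations then bound $\|\Delta\dot x\|_\infty$ and $\|\Delta\dot\lambda\|_\infty$. Comparison with $p=0$ shows in particular that each solution, together with its multiplier, lies in $W$. ∎

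By (B2) there is $c'>0$ such that, for $\zeta=(u,y)$ as in (B3) and $\|z_w-\tilde z\|_Z\le1$,

$$|(f''(z_w)-f''(\tilde z))(\zeta,\zeta)|\le c'\|z_w-\tilde z\|_Z\|u\|_2^2. \tag{3.4}$$

**THEOREM 3.2** *Suppose (B1)–(B4) hold. Choose*

$$0<\gamma<\min\left\{1,\ \frac1{3c_Qc_\ell},\ \frac{\alpha_1}{c'}\right\},$$

*and put $\delta=3c_Qc_\ell\gamma$. Then from every $w_0\in B_W(\tilde w,\gamma)$ the Lagrange–Newton method for (O) generates exactly one sequence, and $\|w_k-\tilde w\|_W\le\gamma\delta^{2^k-1}$ for $k\ge0$.*

PROOF. By Lemma 3.1 we may take $\sigma$ so large that $R=\min\{1,1/(3c_Qc_\ell)\}$. Choose $\rho$ with $\gamma<\rho<\min\{R,\alpha_1/c'\}$. For $w\in B_W(\tilde w,\rho)$, (B3) and (3.4) show that the cost of $(\mathrm{QP})_w$ is strictly convex on its feasible set. The Kuhn–Tucker point $\mathcal S(w)$ therefore gives its only solution. Thus (A6) holds, and Theorem 2.4 yields the estimate and the uniqueness of the multipliers. ∎
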